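# Queries and the Learning of Rankings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, queries, rankings, Craig interpolation

**Abstract.** We study exact identification of a linear order on $n$-bit strings that is given by a scoring program, when each hypothesis shown to the teacher must also be such an order. Only the number and size of the queries are counted. For scores computed by Boolean circuits, polynomially many queries of polynomial size suffice if and only if propositional logic has Craig interpolants of polynomial circuit size. The upper bound uses membership and equivalence queries. The lower bound holds against all six of Angluin's query types, which therefore fail if, for example, factoring has no circuits of polynomial size. When the scores are weighted sums of conjunctions, or circuits of a sufficiently large constant depth, all six types fail unconditionally. If subset queries may contain ties, circuit scores can be identified at polynomial cost with no assumption.

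## 1. Introduction

An instructor who cannot assign numerical values to cases can often say which of two cases is better. A learning system usually turns such comparisons into a score, such as an evaluation function, a utility function, or a reward model. We ask whether a learner that states its conjectures as scores can find the instructor's ranking exactly.

Angluin (1988) defined six ways of asking about an unknown subset $L_*$ of a universe $U$:

- *Membership.* Is a given element in $L_*$?
- *Equivalence.* Is $L=L_*$?
- *Subset.* Is $L\subseteq L_*$?
- *Superset.* Is $L\supseteq L_*$?
- *Disjointness.* Is $L\cap L_*=\emptyset$?
- *Exhaustiveness.* Is $L\cup L_*=U$?

In the last five, $L$ is a hypothesis, and a negative reply comes with a counterexample chosen by the teacher. The *restricted* form of a query returns no counterexample.

Her double sunflower shows that all six types can fail together, but it relies on a very poor hypothesis space. Richer languages usually remove the difficulty. Boolean circuits can approximate the majority vote of the remaining candidates, so they need only polynomially many equivalence queries (Bshouty, Cleve, Gavaldà, Kannan, & Tamon, 1996). DNF formulas need only polynomially many subset and superset queries (see Köbler & Lindner, 2006).

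Rankings behave differently. Even when arbitrary circuits may serve as scores and computation is free, their learnability is equivalent to an open statement of propositional logic, one that is false under standard assumptions.

### 1.1 An example: Scoring poker hands

Angluin illustrates her definitions with the set of pairs of poker hands in which the first hand wins, and leaves the description language open. The natural description is a program that assigns a strength to each hand. We study that choice for games in which all ties are broken.

A *hand* is a string in $\{0,1\}^n$, also read as an integer. The universe $U$ consists of the ordered pairs of distinct hands. A *score circuit* $f$ is a Boolean circuit of fan-in two that maps hands to nonnegative integers written in binary. Its *size* counts inputs, gates, and outputs.

Ties are broken by the hands themselves, using the injective score
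$$\hat f(x)=2^nf(x)+x .$$
The *ranking* described by $f$ is $\{(x,y):\hat f(x)>\hat f(y)\}$. The size of a ranking is the least size of a circuit describing it. If $f$ has size $s$, then $\hat f$ has at most $s$ bits.

Outside Section 5, every hypothesis in a query must be a ranking presented by a score. Our lower bounds depend on this requirement.

### 1.2 Cost and interpolation

A learner is told $n$ and a bound $s$ on the size of the target. It has *cost* at most $q$ if it makes at most $q$ queries and every score in those queries has size at most $q$. Its running time is not restricted.

Let $Q(s)$ be the least cost at which a deterministic learner with membership and equivalence queries identifies every ranking of size at most $s$. Let $Q^*(s)$ be the corresponding cost for a randomized learner that has all six queries and need only succeed with probability $1/2$. Clearly $Q^*(s)\le Q(s)$.

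Now take circuits $V_0(y,w)$ and $V_1(y,w)$ for which the sets
$$A_b=\{y: V_b(y,w)=1\text{ for some }w\},\qquad b=0,1,$$
are disjoint. An *interpolant* is a circuit that is $0$ on $A_0$ and $1$ on $A_1$. Let $I(\ell)$ be the least number such that every such pair of circuits of size at most $\ell$ has an interpolant of size at most $I(\ell)$. Up to polynomial changes, this is the circuit size of Craig interpolants for propositional implications.

**Theorem 1** *There is a constant $c$ such that for all $s,\ell\ge2$,*
$$Q(s)\le s^c\,I(s^c)\qquad\text{and}\qquad I(\ell)\le c\,\ell\,Q^*(c\ell^2)^5 .$$
*In particular, if one of $Q$, $Q^*$, and $I$ is polynomially bounded, then all three are.*

The two inequalities are proved in Sections 3 and 4.

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then $I$ is polynomially bounded. If $I$ is polynomially bounded, then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$ (see Mundici, 1984), and so factoring has circuits of polynomial size. Thus the circuit hardness of factoring defeats even a learner with unlimited time. Such a learner can factor, but it cannot write down a small score for the query it needs.

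### 1.3 Related work

Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins (1996) characterize polynomial query complexity for membership and equivalence queries. Hayashi, Matsumoto, Shinohara, and Takeda (2003) do so for all combinations of the six types. These criteria reduce learnability to the existence of good queries, which must then be decided for each domain. Aizenstein, Hegedüs, Hellerstein, and Pitt (1998) use complexity assumptions to rule out query learning of restricted classes such as read-thrice DNF.

Goldman, Rivest, and Schapire (1993) and Cohen, Schapire, and Singer (1999) study orders on explicitly listed items. There an order can always be written out as a list, so our difficulty does not arise. We know of no earlier equivalence between query learnability and interpolation. Borrowed techniques are credited where they are used.

## 2. Equivalence queries

### 2.1 Five queries in one

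The complement of a ranking $L$ in $U$ is its reverse, whose size is at most three times that of $L$. No ranking properly contains another. Consequently subset and superset queries ask whether $L_*=L$, while disjointness and exhaustiveness queries ask whether $L_*$ is the reverse of $L$.

In each case a counterexample is a suitably oriented pair on which the two rankings disagree. The five queries other than membership are therefore interchangeable, and so are their restricted forms.

### 2.2 A lower bound technique

We use Angluin's adversary argument in the following form.

**Lemma 1** *Suppose there are $T$ distinct targets, and each permitted query has a default reply that is correct for all but at most one of them. Then for some target and teacher, a learner making $q$ queries succeeds with probability at most $(q+1)/T$.*

PROOF: The teacher gives the default reply whenever it is correct. Fix the learner's random choices and follow the run with default replies. All but $q$ targets produce this run, and its output is correct for at most one of them. Average over the targets and the random choices. ■

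Consider the $2^n$ scores $f_i(x)=(x-i)\bmod 2^n$, with $n\ge2$. For each $x$, the hand $x+1 \bmod 2^n$ beats $x$ in all but one of these rankings. Every ranking reverses some such pair, which serves as a default counterexample. Hence exponentially many queries are needed without membership queries, whatever their size. On these pairs and their reverses, the targets form a double sunflower.

Consider next the $2^{n-1}$ rankings obtained from the numerical order by exchanging $2i$ and $2i+1$. Answer membership queries by the numerical order, and all restricted queries by *no*. Again exponentially many queries are needed.

The only remaining case is membership together with at least one query that returns counterexamples. By Section 2.1, this is the case of membership and equivalence queries.

## 3. Membership and equivalence queries

### 3.1 A nearly unanimous majority vote

The learner follows the familiar strategy underlying the results of Hellerstein et al. (1996). Let $k\ge4$ be a power of two, to be chosen below with $k=O(s^5)$. The learner keeps the set $\mathcal V$ of rankings of size at most $s$ that are consistent with the replies so far.

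If some pair is ordered each way by at least a fraction $1/k$ of $\mathcal V$, the learner makes a membership query with that pair.

Otherwise, write $x\prec y$ if $y$ beats $x$ in most of $\mathcal V$. This is a linear order, because on any three hands some member of $\mathcal V$ agrees with it. The learner makes an equivalence query with a smallest score circuit for $\prec$.

Each query either ends the search or removes at least a fraction $1/k$ of $\mathcal V$. Initially $|\mathcal V|\le2^{O(s\log s)}$, so there are $O(s^6\log s)$ queries. It remains to bound the size of a score for $\prec$.

Put $m=s$ and $r=2s+1$, and draw $k$ members of $\mathcal V$ independently. The probability that more than $r$ of them dissent from $\prec$ on a given pair is at most
$$\binom{k}{r+1}k^{-(r+1)}\le\frac1{(r+1)!}<2^{-2n}.$$
So there are injective scores $f_1,\dots,f_k$ of size $O(s)$, with values in $[0,2^m)$, such that
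$$x\prec y\ \Longrightarrow\ f_i(x)<f_i(y)\text{ for all but at most }r\text{ indices }i.\tag{1}$$

The vote of the $f_i$ gives a small circuit that compares two hands. It does not give a score. The $f_i$ may use unrelated scales, and one dissenter can reverse their sum or their median.

### 3.2 Scores from interpolants

Call a circuit *small* if its size is $s^{O(1)}I(s^{O(1)})$. We construct a small score circuit for $\prec$. Interpolation enters only through the next lemma.

**Lemma 2** *Let $\alpha(z,x)$ and $\beta(z,x)$ be computed by circuits of size $s^{O(1)}$, with values in an interval of $s^{O(1)}$ integers. Suppose $\alpha(z,x)\le\beta(z,x')$ for all $z,x,x'$. Then a small circuit computes a function $\mu(z)$, with values in that interval, such that for all $z,x,x'$,*
$$\alpha(z,x)\le\mu(z)\le\beta(z,x').$$

PROOF: The sets
$$A_0=\{(z,v):\exists x\ \alpha(z,x)>v\},\qquad A_1=\{(z,v):\exists x\ \beta(z,x)\le v\}$$
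are disjoint. Let $\mu(z)$ be the least $v$ in the interval at which their interpolant accepts $(z,v)$. It accepts every $(z,\beta(z,x'))$, so $\mu(z)$ exists and satisfies the second inequality. An accepted pair is outside $A_0$, which gives the first. ■

We apply Lemma 2 twice. In neither application do $\alpha$ and $\beta$ call an interpolant, so $I$ is never composed with itself.

For a vector $\mathbf c$ of $k$ cutoffs in $[0,2^m)$, define the *pattern* $p_{\mathbf c}(x)\in\{0,1\}^k$ to have a $1$ in place $i$ when $f_i(x)\ge c_i$. Its number of ones is the *weight* $\omega_{\mathbf c}(x)$.

If $x\preceq y$, then by (1) the pattern of $x$ exceeds that of $y$ in at most $r$ places. Hence
$$x\preceq y\ \Longrightarrow\ \omega_{\mathbf c}(x)\le\omega_{\mathbf c}(y)+r.\tag{2}$$
For the same reason, the patterns of any two hands $x,y$ differ in at most $|\omega_{\mathbf c}(x)-\omega_{\mathbf c}(y)|+2r$ places.

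Set
$$\theta=(m+1)r,\qquad \delta=8\theta+2r,$$
and let $k$ be the least power of two exceeding $8m\delta^2$. Then $k=O(s^5)$, as promised. Say that $x$ *fits* $(\mathbf c,v)$ if $|\omega_{\mathbf c}(x)-v|\le4\theta$.

We may be unable to find a hand that fits a given pair. We can nevertheless approximate its pattern, using the Hadamard reconstruction method of Dwork and Yekhanin (2008).

**Lemma 3** *A small circuit computes, from $\mathbf c$ and an integer $v\in[0,k+r]$, a vector $Z(\mathbf c,v)\in\{0,1\}^k$ that differs from $p_{\mathbf c}(x)$ in at most $4\delta^2$ places whenever $x$ fits $(\mathbf c,v)$.*

PROOF: Two fitting hands have patterns at Hamming distance at most $\delta$. Let $M$ be the $k\times k$ Sylvester–Hadamard matrix.

Apply Lemma 2 with $z=(\mathbf c,v,j)$. For fitting $x$, put $\alpha=(Mp_{\mathbf c}(x))_j$ and $\beta=\alpha+\delta$. For other $x$, put $\alpha=-k$ and $\beta=k+\delta$. Letting $j$ vary, we obtain a vector $\mu$ that is within $\delta$ of $Mp_{\mathbf c}(x)$ in each coordinate, for every fitting $x$.

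Since $M/\sqrt k$ is orthogonal,
$$\|M^{-1}\mu-p_{\mathbf c}(x)\|_2^2\le\delta^2 .$$
Round each coordinate of $M^{-1}\mu$ to the nearer of $0$ and $1$. Each wrongly rounded coordinate contributes at least $1/4$ to the left side. ■

These approximations let us run $k$ binary searches at once. A sequence of integers $v_1,\dots,v_m$ in $[0,k+r]$ determines vectors $\mathbf b^0=\mathbf 0$ and
$$\mathbf c^j=\mathbf b^{j-1}+2^{m-j}\mathbf 1,\qquad \mathbf b^j=\mathbf b^{j-1}+2^{m-j}Z(\mathbf c^j,v_j).\tag{3}$$
Note that $\mathbf c^j$ depends only on $v_1,\dots,v_{j-1}$.

**Lemma 4** *For any such sequence, at most one hand fits all of $(\mathbf c^1,v_1),\dots,(\mathbf c^m,v_m)$.*

PROOF: Let $x$ fit them all. For all but $4m\delta^2$ indices $i$, the vectors $Z(\mathbf c^j,v_j)$ and $p_{\mathbf c^j}(x)$ agree in place $i$ for every $j$. For these $i$, induction shows that $b^j_i$ is $f_i(x)$ with its last $m-j$ bits cleared. Thus $b^m_i=f_i(x)$.

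Since $k>8m\delta^2$, two such hands have the same value under some $f_i$. They are equal because $f_i$ is injective. ■

The main step converts the approximate monotonicity (2) into exact monotonicity.

**Lemma 5** *A small circuit computes, from $\mathbf c$ and $x$, an integer $\tilde\omega_{\mathbf c}(x)\in[0,k]$ such that $|\tilde\omega_{\mathbf c}(x)-\omega_{\mathbf c}(x)|\le2\theta$, and $\tilde\omega_{\mathbf c}(x)\le\tilde\omega_{\mathbf c}(y)$ whenever $x\prec y$.*

PROOF: Fix $\mathbf c$ and $v\in\{1,\dots,k\}$. We first construct an upward closed set that approximates $\{x:\omega_{\mathbf c}(x)>v\}$. We choose $v_1,\dots,v_m$ successively, define $\mathbf c^j$ by (3), and put
$$E_0(x)=\omega_{\mathbf c}(x)-v,\qquad E_j(x)=E_{j-1}(x)+\omega_{\mathbf c^j}(x)-v_j .$$
By (2), whatever the cutoffs and integers may be,
$$x\preceq y\ \Longrightarrow\ E_j(x)\le E_j(y)+\theta.\tag{4}$$

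If $E_{j-1}(x)\le-\theta$ and $E_{j-1}(y)\ge\theta$, then (4) forces $x\prec y$, and so $\omega_{\mathbf c^j}(x)\le\omega_{\mathbf c^j}(y)+r$. We may therefore apply Lemma 2 to
$$\alpha=\begin{cases}\omega_{\mathbf c^j}(x)&\text{if }E_{j-1}(x)\le-\theta,\\0&\text{otherwise,}\end{cases}\qquad
\beta=\begin{cases}\omega_{\mathbf c^j}(x)+r&\text{if }E_{j-1}(x)\ge\theta,\\k+r&\text{otherwise.}\end{cases}$$
Here $z$ lists $j,\mathbf c,v,\mathbf c^1,\dots,\mathbf c^j,v_1,\dots,v_{j-1}$ as free inputs. The hypothesis of Lemma 2 holds for all such lists, whether or not they satisfy (3).

Choose $v_j=\mu(z)$. This value does not depend on $x$, and for every $x$,
$$E_{j-1}(x)\le-\theta\ \Longrightarrow\ E_j(x)\le E_{j-1}(x),$$
$$E_{j-1}(x)\ge\theta\ \Longrightarrow\ E_j(x)\ge E_{j-1}(x)-r .$$
Since $mr<\theta$, it follows that for each $0\le j\le m$,
$$E_j(x)\ge2\theta\Rightarrow E_m(x)>\theta,\qquad E_j(x)\le-2\theta\Rightarrow E_m(x)<-\theta.\tag{5}$$

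Suppose $|E_m(x)|\le\theta$. By (5), $|E_j(x)|<2\theta$ for all $j$, so $x$ fits every $(\mathbf c^j,v_j)$. By Lemma 4 there is at most one such hand.

Now let $Y_v=\{x:E_m(x)>0\}$. If $x\prec y$, $x\in Y_v$, and $y\notin Y_v$, then (4) puts both $E_m(x)$ and $E_m(y)$ in $[-\theta,\theta]$, which is impossible. Hence $Y_v$ is upward closed. By (5) with $j=0$, it contains every hand with $\omega_{\mathbf c}(x)\ge v+2\theta$ and none with $\omega_{\mathbf c}(x)\le v-2\theta$.

Let $\tilde\omega_{\mathbf c}(x)$ be the number of $v\in\{1,\dots,k\}$ with $x\in Y_v$. Both properties follow. The computation uses polynomially many copies of two interpolants. ■

We can now score a hand $x$. For $j=1,\dots,m$, compute $\mathbf c^j$ by (3) and set $v_j=\tilde\omega_{\mathbf c^j}(x)$. Output the concatenation of $v_1,\dots,v_m$ in fields of fixed width.

Each hand fits all the pairs in its own sequence, so by Lemma 4 distinct hands receive distinct sequences. Suppose $x\prec y$, and let $j$ be the first place where their sequences differ. Both hands use the same $\mathbf c^j$, so by Lemma 5 the entry for $x$ is smaller.

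This is a small score circuit for $\prec$, which proves the first inequality of Theorem 1.

## 4. The concealed sunflower: A lower bound for all six queries

Membership queries defeat the cyclic rankings of Section 2.2 by comparing distant points of the cycle. We now divide the hands into groups, each containing only a short piece of a cycle. A hand will prove that it belongs to its group without revealing exactly which piece the group contains.

### 4.1 The targets

Let $V_0,V_1$ define disjoint nonempty sets $A_0,A_1\subseteq\{0,1\}^\lambda$. Call a string $y\in\{0,1\}^\lambda$ a *card*. A witness $w$ *opens $y$ to $b$* if $V_b(y,w)=1$.

Let $K\ge2$ and $N=2^K$. Let $\gamma:\mathbb Z_N\to\{0,1\}^K$ be the reflected Gray code. It is a bijection with $\gamma(0)=0^K$. The words $\gamma(t-1)$ and $\gamma(t)$ differ in exactly one coordinate, which we call $j(t)$.

A hand consists of:

- a *deal* $\tau$ of $2K$ cards $y^+_1,\dots,y^+_K,y^-_1,\dots,y^-_K$;
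- a *side* $\sigma\in\{+1,-1\}$;
- a *level* $t\in\{0,\dots,N\}$, encoded by a flag for $t=0$ and $K$ bits that otherwise give $t-1$;
- one witness field for each card.

The hand is *valid* if both of the following conditions hold.

1. Every card $y_j^{-\sigma}$ of the opposite side is opened to $0$.
2. If $t\ge1$, then every card $y_j^\sigma$ with $j\ne j(t)$ is opened to $\gamma(t)_j$.

For $i=1,\dots,N-1$, define
$$h_i(t)=\begin{cases}-2N&t=0,\\ 2N+t&1\le t\le i,\\ t-N-1&i<t\le N,\end{cases}
\qquad F_i(x)=8N\tau+4N+\sigma h_i(t),$$
where $\tau$ is read as an integer. Target $i$ gives the score $F_i(x)$ to valid hands and $0$ to invalid ones. Valid hands are thus sorted by deal, and within a deal by $\sigma h_i(t)$. Any fixed order of the invalid hands below the valid ones would serve equally well.

If $V_0,V_1$ have size at most $\ell$, the targets have size $O(K\ell)$.

**Lemma 6** *The $N-1$ targets are distinct. There is a ranking, called the consensus, such that on each pair of hands at most one target disagrees with it.*

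PROOF: Disagreement is possible only between valid hands with the same deal. Given the deal, define $\rho^+,\rho^-\in\mathbb Z_N$ by letting $\gamma(\rho^\sigma)_j=1$ exactly when $y^\sigma_j\in A_1$. Since $A_0$ and $A_1$ are disjoint, a valid hand of side $\sigma$ requires $\rho^{-\sigma}=0$. If its level is $t\ge1$, it also requires $\rho^\sigma\in\{t-1,t\}$ modulo $N$.

If $\rho^+=\rho^-=0$, only levels $0,1,N$ can occur, and there $h_i$ does not depend on $i$. If both are nonzero, there are no valid hands.

Otherwise only one side $\sigma$ can occur, at levels $0,\rho,\rho+1$, where $\rho=\rho^\sigma\in\{1,\dots,N-1\}$. Here $h_i(0)<h_i(\rho)<h_i(\rho+1)$ for every $i$ except $i=\rho$.

So within each deal all targets but at most one agree, and their common order defines the consensus. Since $A_0$ and $A_1$ are nonempty, each target is the sole dissenter in some deal. ■

Suppose that no permitted query presents the consensus or its reverse. Then answering all six queries according to the consensus gives default replies as in Lemma 1, with $T=N-1$. We must therefore show that the consensus has no small score.

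### 4.2 Interpolants from scores

Let $H$ be a real function on hands that increases strictly along the consensus. A *probe* is a function
$$y\mapsto H(u(y))-H(u'(y)),$$
where $u(y)$ and $u'(y)$ are obtained from two fixed hands by writing $y$ in the same card position.

We examine the bit lengths of differences of scores. Boldyreva, Chenette, Lee, and O'Neill (2009) use the sizes of such differences in a related way, to attack order-preserving encryption.

**Lemma 7** *Let $D_0,D_1$ be any distributions on $A_0,A_1$, respectively.*

*(a) Some probe has different expectations under $D_0$ and $D_1$.*

*(b) If $H$ takes integer values in $[0,2^m)$, there are a probe $G$ and an integer $0\le a<m$ such that*
$$\Big|\Pr_{D_0}[G\ge2^a]-\Pr_{D_1}[G\ge2^a]\Big|\ge\frac1{2Nm}.$$

PROOF: Fix a witness for each card in $A_0\cup A_1$. When a deal $\tau$ admits a valid hand of side $\sigma$ and level $t$, form one by using these witnesses in the required fields and zeros in all other witness fields. Write $H_\tau(\sigma,t)$ for its score. For $t\ge1$, define the positive *gap*
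$$G_\tau(\sigma,t)=\sigma\big(H_\tau(\sigma,t)-H_\tau(\sigma,0)\big).$$

For (a) let $\varphi(g)=g$. For (b) let $\varphi(g)$ be the number of $a\in\{0,\dots,m-1\}$ with $g\ge2^a$, which is the bit length of the gap $g$.

Let $P^\sigma_\rho$ be the distribution on deals with independent cards, where each $y_j^{-\sigma}$ is drawn from $D_0$ and each $y_j^\sigma$ from $D_{\gamma(\rho)_j}$. The distributions $P^+_0,P^-_0,P^+_N,P^-_N$ coincide. Call this distribution $P_0$. For $1\le t\le N$ and $\rho\in\{t-1,t\}$, put
$$e^\sigma(\rho,t)=\mathop{\mathbb E}_{\tau\sim P^\sigma_\rho}\ \varphi\big(G_\tau(\sigma,t)\big).$$

For $1\le t<N$, the consensus gives $G_\tau(\sigma,t)<G_\tau(\sigma,t+1)$ on the support of $P^\sigma_t$. Hence $e^\sigma(t,t)\le e^\sigma(t,t+1)$. Regrouping the terms on the left below, we obtain
$$\sum_\sigma\sum_{t=1}^N\big[e^\sigma(t-1,t)-e^\sigma(t,t)\big]\ \ge\ \sum_\sigma\big[e^\sigma(0,1)-e^\sigma(N,N)\big].\tag{6}$$
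Call the right side $\kappa$. All of its expectations are taken under $P_0$.

For a deal in the support of $P_0$, the definition of $h_i$ gives
$$H_\tau(-,1)<H_\tau(+,0)<H_\tau(+,N)<H_\tau(-,N)<H_\tau(-,0)<H_\tau(+,1).$$
With $\Delta=H_\tau(-,0)-H_\tau(+,0)$, this implies
$$G_\tau(+,1)>\Delta,\qquad G_\tau(-,1)>\Delta,\qquad G_\tau(+,N)+G_\tau(-,N)<\Delta .$$
So on both sides the gap at level $1$ exceeds the gap at level $N$, and on at least one side it is more than twice as large. Therefore $\kappa>0$ in case (a), and $\kappa\ge1$ in case (b).

By (6), there are $\sigma$ and $t$ with
$$e^\sigma(t-1,t)-e^\sigma(t,t)\ge\frac{\kappa}{2N}.$$
The distributions $P^\sigma_{t-1}$ and $P^\sigma_t$ differ only in the card $y^\sigma_{j(t)}$. Neither of the two hands defining $G_\tau(\sigma,t)$ contains a witness for that card.

By averaging, we can fix all other cards while keeping the difference at least $\kappa/(2N)$. The gap is then a probe. This proves (a), and averaging over the $m$ values of $a$ proves (b). ■

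The next step is the standard minimax argument, as used for hard-core distributions in Impagliazzo (1995).

**Lemma 8** *If the consensus has a score circuit of size $S$, then $A_0,A_1$ have an interpolant of size $O(\lambda N^2S^3)$.*

PROOF: Apply Lemma 7(b) to the associated injective score, with $m=S$. Put $\eta=1/(2NS)$. The tests $[G\ge2^a]$ and their negations have circuits of size $O(S)$.

Consider the finite game in which one player chooses such a test $C$, the other chooses $(y_0,y_1)\in A_0\times A_1$, and the payoff is $C(y_1)-C(y_0)$. Against a distribution on pairs, the expected payoff depends only on the marginals. By Lemma 7(b), the value of the game is at least $\eta$.

Hence there are a distribution on tests and a number $\xi$ such that $\mathbb E\,C(y)\ge\xi+\eta/2$ on $A_1$ and $\mathbb E\,C(y)\le\xi-\eta/2$ on $A_0$. By Hoeffding's inequality and a union bound, some list of $O(\lambda/\eta^2)$ tests estimates $\mathbb E\,C(y)$ within $\eta/4$ for all $2^\lambda$ cards. Comparing their average with $\xi$ gives the interpolant. ■

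To finish the proof of Theorem 1, let $V_0,V_1$ have size at most $\ell$. We may assume that $A_0$ and $A_1$ are nonempty, since otherwise a constant is an interpolant. Choose $c$ so that the targets have size at most $c\ell^2$ whenever $K\le\ell$. Put $q=Q^*(c\ell^2)$, and take the least $K$ with $N=2^K\ge2q+4$.

If $K>\ell$, a truth table gives an interpolant of size $O(\ell2^\ell)=O(\ell q)$.

Otherwise the consensus has a score circuit of size at most $3q$. If it did not, Lemma 1 would bound the probability of success at cost $q$ by $(q+1)/(N-1)<1/2$. Lemma 8 now gives an interpolant of size $O(\ell q^5)$. After enlarging $c$, this proves Theorem 1. ■

### 4.3 Additive scores and circuits of constant depth

An *additive score* is a linear combination of conjunctions of literals, with arbitrary real coefficients. Its size is $n$ plus the number of conjunctions, and ties are broken as before. This language includes weighted rule sets and sums of decision trees. We also consider score circuits of constant depth with unbounded fan-in AND and OR gates, and negations.

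**Theorem 2** *The following bounds hold without assumptions, for randomized learners with all six queries and for infinitely many $n$.*

*(a) Identifying rankings with additive scores of polynomial size costs $2^{\Omega(\sqrt n)}$ if the queries use additive scores.*

*(b) There is a constant $d_0$ such that for every $d$, there is an $\epsilon>0$ for which identifying rankings with score circuits of depth $d_0$ and polynomial size costs at least $2^{n^\epsilon}$ if the queries use circuits of depth $d$.*

PROOF: Let $A_b$ consist of the cards of parity $b$. A witness lists the parities of all prefixes of the card, so it is checked by conditions on at most three bits each.

The index $j(t)$ is determined by the run of trailing ones in $t-1$, so each of its values is specified by a DNF formula with at most two terms. Each bit of $\gamma(t-1)$ depends on at most two bits of $t-1$, and $\gamma(t-1)$ agrees with $\gamma(t)$ outside $j(t)$. Hence invalidity is expressed by a DNF formula with some number $B=n^{O(1)}$ of terms.

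*(a)* Take $K=\lambda$, so that $n=\Theta(\lambda^2)$. Comparison of $t$ with the constant $i$ is a sum of $O(K)$ disjoint conjunctions. Thus $F_i$ is an additive score of polynomial size.

Let $\nu(x)$ count the satisfied terms of the invalidity formula. For an integer $J>2\max_{i,x}|F_i(x)|$, use the additive score
$$F_i(x)-J\,\nu(x)\,(B2^n+x).$$
The quantity $\nu(x)(B2^n+x)$ vanishes on valid hands. On invalid hands it is positive and injective, because $\nu(x)x<B2^n$. So the invalid hands come lowest, in an order independent of $i$, as Section 4.1 permits.

Suppose the consensus or its reverse has an additive score of size $S\le1.4^\lambda$. Add a tiny positive multiple of $x$, and negate if necessary. This gives a function $H$ with at most $S$ terms that increases strictly along the consensus. Let $\mathcal C$ consist of the empty conjunction and the parts of these terms lying in individual card positions. Then $|\mathcal C|\le2KS+1$, and every probe is a linear combination of members of $\mathcal C$.

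We use a counting argument for the parity bound of Basu, Bhatnagar, Gopalan, and Lipton (2008). Make each coordinate of a card $0$, $1$, or free, independently and with equal probabilities. Call a conjunction *bad* if it is not falsified and mentions every free coordinate. Each conjunction is bad with probability at most $(2/3)^\lambda$.

For large $\lambda$, some subcube therefore has no bad member of $\mathcal C$. It has a free coordinate, since the empty conjunction is not bad. Let $D_b$ be uniform on its cards of parity $b$. Each member of $\mathcal C$ either vanishes on the subcube or ignores a free coordinate, so it has equal expectations under $D_0$ and $D_1$. This contradicts Lemma 7(a). Lemma 1, with $T=2^\lambda-1$, now gives the bound.

*(b)* Addition and comparison have circuits of constant depth and polynomial size, so the targets have such circuits of some fixed depth $d_0$. Likewise, the tests of Lemma 7(b) for a score of depth $d$, or for its reverse, have depth at most some $d'=d+O(1)$.

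Take $K=\lceil\lambda^{1/(2d')}\rceil$, and let $D_b$ be uniform on $A_b$. Suppose the consensus or its reverse has a score circuit of depth $d$ and size at most $2^K$. Lemma 7(b) gives a circuit of depth $d'$ and size $2^{O(K)}$ whose correlation with parity is at least $2^{-2K-1}$.

Håstad (2014) proves that circuits of fixed depth $d'$ and size $S$ have correlation at most $2^{-\Omega(\lambda/(\log S)^{d'-1})}$ with the parity of $\lambda$ bits. Here that bound is $2^{-\Omega(K\sqrt\lambda)}$, a contradiction for large $\lambda$. By Lemma 1 the cost is $\Omega(2^K)$. Since $n=O(\lambda^2)$, this proves (b). ■

## 5. Subset queries with ties

Suppose a query may leave ties unbroken, so that a circuit $f$ presents the set $\{(x,y):f(x)>f(y)\}$. The target is still a ranking. The learner can now ask about one interval of its conjecture at a time, much as Hellerstein and Raghavan (2005) use queries confined to a subcube.

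**Theorem 3** *If subset queries may contain ties, then rankings of size at most $s$ can be identified at cost polynomial in $s$ using membership and subset queries.*

PROOF: Proceed as in Section 3.1, replacing each equivalence query as follows. Call an interval of $\prec$ *simple* if some ranking of size at most $s$ agrees with $\prec$ on it. If the set of all hands is simple, make a subset query with that ranking. This acts as an equivalence query.

Otherwise take a minimal interval $W$ that is not simple, and let $b$ be its highest hand. Some injective score $\hat f<2^s$ of size $O(s)$ orders $W-\{b\}$ correctly. Give the score $0$ to hands below $W$, the score $1+\hat f$ to hands in $W-\{b\}$, the score $2^s+1$ to $b$, and the score $2^s+2$ to hands above $W$. By (1), comparisons with the endpoints of $W$ have circuits of polynomial size, so this score does too.

Make a subset query with this score. The target disagrees with $\prec$ within $W$, so the reply is *no*. Every pair in the query agrees with $\prec$, so the counterexample is a pair on which the target dissents from $\prec$. The analysis of Section 3.1 therefore applies. ■

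## 6. Summary, remarks, and open questions

Table 1 collects the results. Queries are numbered as in Angluin (1988): (1) equivalence, (2) membership, (3) subset, (4) superset, (5) disjointness, and (6) exhaustiveness. A minus sign marks a restricted query. *Sufficient* refers to polynomial cost and makes no claim about running time.

*Table 1.* Identification of rankings.

| scores | reference | sufficient | insufficient |
|---|---|---|---|
| circuits | 2.2 | | 1, 3, 4, 5, 6 |
| circuits | 2.2 | | $1^-,2,3^-,4^-,5^-,6^-$ |
| circuits, if $I$ is polynomially bounded | 3 | 2 and any one of 1, 3, 4, 5, 6 | |
| circuits, otherwise | 4.2 | none | all six |
| additive | 4.3 | none | all six |
| constant depth $d\ge d_0$ | 4.3 | none | all six |
| circuits, with ties allowed in queries | 5 | 2, 3 | |

The hard families are easy for a learner that may submit a comparison program instead of a score. The consensus is the majority vote of any three targets, and one counterexample to it identifies the target. The whole difficulty lies in expressing that vote by assigning a number to each hand.

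This has a consequence outside learning. Take $K=2$ in Lemma 8. Unless $I$ is polynomially bounded, there are three score circuits of polynomial size whose majority vote is a linear order with no score circuit of polynomial size. Under that assumption, a transitive preference can be easy to decide and still have no efficient utility function.

Several questions remain. Section 3.2 needs a nearly unanimous family of scores. Does a polynomial bound on $I$ give a small score to every linear order that has a small comparison circuit? What is the power of all six queries when both targets and hypotheses may contain ties? Finally, an unconditional superpolynomial lower bound for general circuits would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, but one may be possible for other restricted scores, such as neural networks with one hidden layer.

## References

Aizenstein, H., Hegedüs, T., Hellerstein, L., & Pitt, L. (1998). Complexity theoretic hardness results for query learning. *Computational Complexity*, *7*, 19–53.

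Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*, 319–342.

Basu, S., Bhatnagar, N., Gopalan, P., & Lipton, R. J. (2008). Polynomials that sign represent parity and Descartes' rule of signs. *Computational Complexity*, *17*, 377–406.

Boldyreva, A., Chenette, N., Lee, Y., & O'Neill, A. (2009). Order-preserving symmetric encryption. *Advances in Cryptology: EUROCRYPT 2009* (pp. 224–241).

Bshouty, N. H., Cleve, R., Gavaldà, R., Kannan, S., & Tamon, C. (1996). Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, *52*, 421–433.

Cohen, W. W., Schapire, R. E., & Singer, Y. (1999). Learning to order things. *Journal of Artificial Intelligence Research*, *10*, 243–270.

Dwork, C., & Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. *Advances in Cryptology: CRYPTO 2008* (pp. 469–480).

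Goldman, S. A., Rivest, R. L., & Schapire, R. E. (1993). Learning binary relations and total orders. *SIAM Journal on Computing*, *22*, 1006–1034.

Håstad, J. (2014). On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, *43*, 1699–1708.

Hayashi, Y., Matsumoto, S., Shinohara, A., & Takeda, M. (2003). Uniform characterizations of polynomial-query learnabilities. *Theoretical Computer Science*, *292*, 377–385.

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM*, *43*, 840–862.

Hellerstein, L., & Raghavan, V. (2005). Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences*, *70*, 435–470.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. *Proceedings of the Thirty-Sixth IEEE Symposium on Foundations of Computer Science* (pp. 538–545).

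Köbler, J., & Lindner, W. (2006). The complexity of learning concept classes with polynomial general dimension. *Theoretical Computer Science*, *350*, 49–62.

Mundici, D. (1984). Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. *Annals of Pure and Applied Logic*, *27*, 265–273.
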